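# Learning Halfspaces and Boxes From Counterexamples: Short Proofs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Maass and Turán used the ellipsoid method to learn halfspaces over $\{1,\dots,n\}^d$ deterministically, in polynomial time, from $O(d^3(\log d+\log n))$ counterexamples. We prove this theorem with a second-order perceptron that scales each counterexample by a power of 2 and restarts at regular intervals. The proof compares a determinant with one value of a quadratic form. It needs no volumes, random choices or rounding analysis. We also give a short proof of their theorem on boxes, with the bound $O(d^2\log n)$ of Chen and Maass. Their remaining bounds for boxes, halfspaces and balls are then derived by standard arguments.

## 1. INTRODUCTION

Let $\mathcal C$ be a class of subsets of a finite set $X$. In Angluin's model [An], a learner tries to identify an unknown target $C\in\mathcal C$ by proposing hypotheses $H\in\mathcal C$. As long as $H\ne C$, an adversary returns a counterexample, which is *positive* if it lies in $C-H$ and *negative* if it lies in $H-C$. For a deterministic algorithm $A$, let $\mathrm{LC}(A)$ be the largest number of counterexamples it can receive, and let $\mathrm{LC}(\mathcal C)=\min_A\mathrm{LC}(A)$.

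Put $X_n^d=\{1,\dots,n\}^d$, where $n\ge2$. We call an algorithm over $X_n^d$ *feasible* if its total number of bit operations is polynomial in $d$ and $\log n$. Throughout, $\log$ has base 2 and $|y|$ is the Euclidean length of a vector $y$.

The central result of Maass and Turán [MT1, Theorem 2 and Corollary 3] is a feasible algorithm that learns halfspaces over $X_n^d$ from $O(d^3(\log d+\log n))$ counterexamples. For $n=2$ it learns Boolean threshold functions with arbitrary weights, a task on which the ordinary perceptron can need exponentially many steps. Their other principal construction [MT1, Theorem 1] learns boxes in fixed dimension from $O(\log n)$ counterexamples.

Their proof for halfspaces rests on three estimates: a lower bound on the volume of the solution set, the covering of a half-ellipsoid by a smaller ellipsoid, and a bound on accumulated rounding errors. Later they obtained a better bound from Vaidya's more difficult method ([MT2], [Va]). Rescaled perceptrons ([DV], [HR], [DVZ]) are more elementary, but give a bound that is larger by at least a factor $d$. Recent versions ([CZ], [ENNV]) recover this factor by randomized rescaling in real arithmetic.

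Our proof needs none of the three estimates, and it is deterministic. The learner stores an integer matrix $M$ and an integer vector $b$, and proposes the weight vector $M^{-1}b$. It turns each counterexample into an integer vector $v$, adds $v$ to $b$, and adds $vv^T$ to $M$. Between two resets of $b$, the geometric mean of the eigenvalues of $M$ at least quadruples, while an upper bound on all the eigenvalues at most doubles. This can happen only a few times.

Section 2 proves all the geometric bounds in Section 2 of [MT1]. The new arguments are the proofs of Theorem 1 and Lemma 3; the bounds themselves are known. Section 3 compares the proofs with earlier ones and credits their ingredients. We do not treat the comparison of learning models in Section 3 of [MT1].

## 2. PROOFS OF THE BOUNDS FOR GEOMETRIC CONCEPT CLASSES

We begin with the class $\mathrm{BOX}_n^d$ of all products of $d$ intervals of $\{1,\dots,n\}$. As in [MT1], it includes the empty set.

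**Theorem 1.** Some feasible algorithm learns $\mathrm{BOX}_n^d$ from $O(d^2\log n)$ counterexamples.

**Proof.** For $k\le d$ put $f_k(x)=x_k$ and $f_{d+k}(x)=n+1-x_k$. The target has the form $\{x\mid f_j(x)\le t_j\text{ for all }j\le 2d\}$, with unknown $t_j\in\{1,\dots,n\}$. For each $j$ the learner keeps a lower bound $l_j\le t_j$ and a step $s_j>0$. Initially $l_j=0$ and $s_j=1$. Its hypothesis is the box
$$\{x\in X_n^d\mid f_j(x)\le l_j+s_j\text{ for all }j\}.$$

- After a positive counterexample $x$, it picks a $j$ with $f_j(x)>l_j+s_j$ and replaces $(l_j,s_j)$ by $(l_j+s_j,\,2s_j)$. This preserves $l_j\le t_j$, because $f_j(x)\le t_j$.
- After a negative counterexample, it halves every $s_j$.

Consider
$$P_j=t_j-l_j+s_j .$$
The first rule leaves $P_j$ unchanged and the second decreases it. Hence $s_j\le P_j\le n+1$ at all times.

For a negative counterexample $x$, some $j$ satisfies $t_j+1\le f_j(x)\le l_j+s_j$. Then $s_j\ge t_j-l_j+1$, so $1\le P_j<2s_j$, and halving $s_j$ removes more than a quarter of $P_j$. The number $\nu$ of negative counterexamples is therefore at most $2d\,(1+\log_{4/3}(n+1))$.

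Each $s_j$ is halved $\nu$ times and never exceeds $n+1$, so it is doubled at most $\nu+\log(n+1)$ times. Thus there are at most $2d(\nu+\log(n+1))=O(d^2\log n)$ positive counterexamples. All stored numbers are multiples of $2^{-\nu}$ in $[0,n+1]$, so the algorithm is feasible. $\square$

Next, for a finite set $X\subseteq\mathbf R^d$, let $\mathrm{HALFSPACE}_X^d$ consist of the intersections of $X$ with halfspaces. We use the subscript $n$ when $X=X_n^d$. Up to translation, $n=2$ gives the Boolean threshold functions.

**Theorem 2.** Some feasible algorithm learns $\mathrm{HALFSPACE}_n^d$ from $O(d^3(\log d+\log n))$ counterexamples.

The work is done in the following game. An adversary holds a nonempty set $S\subseteq\mathbf Z^m$. In each *step* the learner proposes $w\in\mathbf Q^m$ and receives some $a\in S$ with $w\cdot a\le0$.

**Lemma 3.** Let $R$ and $U$ be positive integers. Suppose that $|a|\le R$ and $u\cdot a\ge1$ for all $a\in S$, where $u$ is an unknown vector with $|u|\le U$. There is a deterministic learner, knowing only $m$ and $R$, against which the game lasts fewer than
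$$256\,m^2\,\bigl(1+2\log(RU)\bigr)$$
steps. It uses a number of bit operations polynomial in $m$ and $\log(RU)$.

**Proof.** Put $K=16m$, $\varepsilon=1/(2K)$ and $c=R^2/\varepsilon$. The learner keeps a positive definite matrix $M$, initially $cI$, and a vector $b$. For the current $M$, write
$$\|y\|_*=\sqrt{y^TM^{-1}y},\qquad Q=u^TMu .$$
The Cauchy–Schwarz inequality gives $u\cdot y\le\sqrt Q\,\|y\|_*$. Adding a matrix $vv^T$ to $M$ multiplies $\det M$ by $1+\|v\|_*^2$ and does not increase any $\|y\|_*$.

The learner works in *phases* of $K^2$ steps. At the start of each phase it sets $b:=0$ and leaves $M$ as it is. A step is as follows.

1. Propose $w=M^{-1}b$ and receive $a$.
2. Let $v$ be the last of $a,2a,4a,\dots$ that satisfies $\|v\|_*^2\le\varepsilon$.
3. Set $b:=b+v$ and $M:=M+vv^T$.

The vector $v$ exists because $0<\|a\|_*^2\le R^2/c=\varepsilon$. When it is chosen, it satisfies
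$$\varepsilon/4<\|v\|_*^2\le\varepsilon,\qquad w\cdot v\le0,\qquad 0<|v|\le R\,(u\cdot v).$$

*(i) A complete phase multiplies $\det M$ by at least $4^m$.* Each of its $K^2=8K\cdot2m$ steps contributes a factor greater than $1+\frac1{8K}$, and $(1+\frac1{8K})^{8K}\ge2$.

*(ii) During a phase, $Q$ at most doubles.* In each step,
$$\|b+v\|_*^2=\|b\|_*^2+2\,w\cdot v+\|v\|_*^2\le\|b\|_*^2+\varepsilon,$$
and the update of $M$ increases no norm. So at any time in the phase we have $\|b\|_*\le K\sqrt\varepsilon$. Also $\|v\|_*\le\sqrt\varepsilon$ for each $v$ used so far in the phase. These vectors sum to $b$, and the numbers $u\cdot v$ are positive. Hence the increase of $Q$ since the start of the phase is
$$\sum_v(u\cdot v)^2\ \le\ \sqrt{\varepsilon Q}\,\sum_v u\cdot v\ =\ \sqrt{\varepsilon Q}\;(u\cdot b)\ \le\ \varepsilon KQ\ =\ Q/2 .$$
Here $Q$ is the current value, so it is at most twice its value at the start of the phase.

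*(iii) No eigenvalue of $M$ exceeds $R^2Q$.* We have $M=cI+\sum vv^T$, where the sum now runs over all steps so far. Also $R|u|\ge u\cdot a\ge1$ for $a\in S$. So every eigenvalue is at most
$$c+\sum|v|^2\ \le\ R^2\Bigl(c|u|^2+\sum(u\cdot v)^2\Bigr)=R^2Q .$$

After $r$ complete phases, (i)–(iii) give
$$4^rc\ \le\ (\det M)^{1/m}\ \le\ R^2Q\ \le\ 2^rc\,(RU)^2 .$$
Thus $2^r\le(RU)^2$, which proves the bound on the number of steps.

By (ii) and (iii), the eigenvalues of $M$ never exceed $2c(RU)^4$. This also bounds the absolute values of the entries of $M$, and every $|v|^2$. The vector $b$ is a sum of at most $K^2$ vectors $v$. So the entries of $M$, $v$ and $b$ are integers with $O(\log(mRU))$ bits. A step requires $O(\log(mRU))$ doublings and the exact solution of two linear systems with matrix $M$. Gaussian elimination does the latter in polynomial time [Sch, Section 3.3]. $\square$

We also need the familiar existence of a basic solution.

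**Lemma 4.** Let $S\subseteq\mathbf R^m$ be finite. If the system $u\cdot a\ge1$ $(a\in S)$ is solvable, then it has a solution $u\in\operatorname{span}S$ such that $u\cdot a=1$ for all $a$ in some basis $B\subseteq S$ of $\operatorname{span}S$.

**Proof.** Orthogonal projection gives a solution in $\operatorname{span}S$. Choose one with as many tight inequalities as possible. If the tight vectors $a$ do not span $\operatorname{span}S$, some nonzero $z\in\operatorname{span}S$ is orthogonal to all of them. Moving $u$ along $z$ or $-z$ then leads to a solution with one more tight inequality, a contradiction. $\square$

**Proof of Theorem 2.** For any finite $X\subseteq\mathbf R^d$, put
$$m=d+1,\qquad \varphi(x)=(1,x),\qquad H_w=\{x\in X\mid w\cdot\varphi(x)>0\}.$$
Every $H_w$ belongs to $\mathrm{HALFSPACE}_X^d$. For a target $C$, let $a_x=\varphi(x)$ if $x\in C$ and $a_x=-\varphi(x)$ otherwise, and let $S_C=\{a_x\mid x\in X\}$. A counterexample $x$ to $H_w$ reveals $a_x$, and $w\cdot a_x\le0$. So the learner can play the game with $S=S_C$.

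Since $X$ is finite, $C$ is cut out by a hyperplane that misses $X$. Scaling its coefficients shows that the system $u\cdot a\ge1$ $(a\in S_C)$ is solvable.

Now let $X=X_n^d$. Then $S_C$ spans $\mathbf R^m$, and its vectors have integer entries of absolute value at most $n$. Lemma 4 and Cramer's rule give a solution with $|u_i|\le m!\,n^m$ for all $i$. Lemma 3, with $R=mn$ and $U=R^m$, completes the proof. $\square$

If running time is ignored, the domain may be arbitrary. Here we use Helly's theorem: finitely many convex sets in $\mathbf R^m$ have a common point if every $m+1$ or fewer of them do.

**Theorem 5.** If $X\subseteq\mathbf R^d$ has $N\ge2$ points, then $\mathrm{LC}(\mathrm{HALFSPACE}_X^d)=O(d^2\log N)$.

**Proof.** Apply Lemma 4 to $S_C$. The basis $B$ determines $u$, and hence $C=H_u$. It consists of at most $m$ of the $2N$ vectors $\pm\varphi(x)$. So there are at most $(2N+1)^m$ concepts.

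Let $V$ be the set of concepts that agree with the counterexamples received so far. Call a vector *popular* if it lies in $S_D$ for more than $\frac m{m+1}|V|$ concepts $D\in V$. By the union bound, any $m+1$ or fewer popular vectors lie in a single $S_D$. Their open halfspaces $\{w\mid w\cdot a>0\}$ therefore intersect. By Helly's theorem, some $w$ satisfies $w\cdot a>0$ for all popular $a$.

Propose $H_w$. A counterexample $x$ has $w\cdot a_x\le0$, so $a_x$ is not popular, and at most $\frac m{m+1}|V|$ concepts remain. The target always remains, so there are at most $(m+1)\,m\ln(2N+1)$ counterexamples. $\square$

**Corollary 6.** Halfspaces over $X_n^d$ can be learned from $O(d^3\log n)$ counterexamples, and Boolean threshold functions from $O(d^3)$. $\square$

The lower bounds come from binary search.

**Theorem 7.** Even with arbitrary subsets of $X_n^d$ as hypotheses, learning $\mathrm{BOX}_n^d$ requires $\Omega(\log n)$ counterexamples, and learning $\mathrm{HALFSPACE}_n^d$ requires $\Omega(d^2\log n)$.

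**Proof.** Suppose that the target may meet a list of $p$ points in any of its $p+1$ initial segments. The adversary keeps an interval of possible segment lengths. It returns a point whose membership splits this interval as evenly as possible, and keeps the part for which the hypothesis is wrong at that point. This forces $\lfloor\log(p+1)\rfloor$ counterexamples. The list $(i,1,\dots,1)$, $i=1,\dots,n$, settles the case of boxes, and that of halfspaces for $d=1$.

For $d\ge2$, translate the domain to $\{0,\dots,n-1\}^d$ and use targets $\{x\mid\sum_iw_ix_i<1\}$. The adversary fixes $w_1,\dots,w_d$ in turn, keeping them linearly independent over $\mathbf Q$. At stage $k$ it lists the $n^{k-1}$ points $(x_1,\dots,x_{k-1},1,0,\dots,0)$ in increasing order of the distinct values $\sum_{i<k}w_ix_i$.

Each initial segment of this list is cut out by all $w_k$ in some nonempty open interval, whatever the later weights are. So the adversary can force at least $(k-1)\lfloor\log n\rfloor$ counterexamples, and then choose a $w_k$ that agrees with its answers and preserves independence. The total is at least $\binom d2\lfloor\log n\rfloor$. $\square$

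Finally, let $\mathrm{BALL}_X^d$ consist of the intersections of $X$ with Euclidean balls.

**Theorem 8.** The bounds for halfspaces in Theorems 2, 5 and 7 and Corollary 6 also hold for balls.

**Proof.** Use $m=d+2$ and $\varphi(x)=(1,x,-|x|^2)$, and add $e=(0,\dots,0,1)$ to every $S_C$. If $w\cdot e>0$, then $H_w\in\mathrm{BALL}_X^d$. Conversely, every target $C$ is cut out by a ball whose boundary misses $X$. If this ball has center $z$ and radius $\rho$, then a large multiple of $(\rho^2-|z|^2,\,2z,\,1)$ solves the system $u\cdot a\ge1$ $(a\in S_C)$.

In Theorem 2, the learner now answers a proposal with $w\cdot e\le0$ by itself, taking $a=e$. All other proposals give balls. The set $S_C$ spans $\mathbf R^m$ and its entries are at most $dn^2$ in absolute value, so we may take $R=mdn^2$ and $U=R^m$.

In Theorem 5, the vector $e$ is always popular, so every hypothesis is a ball. There are at most $(2N+2)^m$ concepts. Corollary 6 follows as before.

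For Theorem 7, define a halfspace concept by a hyperplane that misses $X$, and append a small positive coordinate to its weight vector. This shows that $\mathrm{HALFSPACE}_X^d\subseteq\mathrm{BALL}_X^d$. The lower bound allows arbitrary hypotheses, so it carries over. $\square$

In particular, for fixed $d$ all three classes over $X_n^d$ have learning complexity $\Theta(\log n)$, and feasible algorithms attain it.

## 3. COMPARISON WITH EARLIER PROOFS

Table 1 lists methods that apply to the game of Lemma 3. We write $L=\log(mRU)$. The bound of Theorem 2 corresponds to $O(m^2L)$ steps.

**TABLE 1**

| Method | Steps | Deterministic | Main tools of the proof |
|---|---|---|---|
| Ellipsoids [MT1] | $O(m^2L)$ | yes | volume of the solution set, covering of half-ellipsoids, rounding analysis |
| Volumetric centers [Va], [MT2], [OG] | $O(mL)$ | yes | barrier function, leverage scores, recentering, deletion of constraints |
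| Rescaled perceptron [HR], [DVZ] | $O(m^3L)$ | yes | perceptron inequality, determinant or volume estimate for each rescaling |
| Rank-two rescaling [CZ], [ENNV] | $O(m^2L)$ | no | perceptron inequality, anticoncentration, determinant or volume estimate, real arithmetic |
| Lemma 3 | $O(m^2L)$ | yes | perceptron inequality, rank-one determinant formula |

**Remarks to Table 1.**

a) The update of $b$ and $M$ is that of the second-order perceptron of Cesa-Bianchi, Conconi and Gentile [CCG], recently used for inverse optimization by Sakaue [Sa]. The estimate for $\|b+v\|_*^2$ is Novikoff's perceptron inequality [No] in a changing norm. Rank-one updates normalized in the current metric go back to Shor [Sh] and underlie the ellipsoid method itself. Cai et al. [C+] use a related normalization to bound regret.

b) The closest earlier proofs are those of Hoberg and Rothvoss [HR] and of Dadush, Végh and Zambelli [DVZ]. They also restart the perceptron and add the matrices $vv^T$ to the metric. The passage from $\sum(u\cdot v)^2$ to $\sum u\cdot v$ in (ii), and the use of a determinant to measure progress, come from this work.

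Their metric stays fixed during a phase, and a phase of order $m^2$ steps is guaranteed only to multiply the determinant by a constant. In Lemma 3 the metric changes at every step, and $v$ is normalized in the current metric. The same number of steps then gains $4^m$, while (ii) remains valid because the norms only decrease. This saves a factor $m$. The normalization may be off by a factor 2, which is what keeps $M$ and $b$ integral.

c) Volumetric centers give the stronger bound $O(d^2(\log d+\log n))$ for halfspaces over $X_n^d$ [MT2]. We do not reprove that later result.

**Remarks on the other proofs.**

d) The algorithm for boxes in [MT1] maintains and partitions the possible locations of each of the $2^d$ corners. Chen and Maass [CM] obtained $O(d^2\log n)$ by running an error-tolerant binary search for each side and blaming every side that might have caused an error. See also [Au] and [Am]. Theorem 1 uses this principle, together with the doubling steps of unbounded search [BY]. The simplification lies in the two update rules and the potential $P_j$. No search has to backtrack, and the position of a negative counterexample is never examined.

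e) The remaining arguments are known and are included for completeness. Lemma 4 and the resulting weight bound are classical ([Sch], [Mu]). The proof of Theorem 5 is the majority argument for the strong consistency dimension [BCGS], combined with Helly's theorem. As in [MT1], Theorem 7 follows the construction used to count threshold functions (see [Mu]), and Theorem 8 uses the lifting to a paraboloid.
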